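# The Least Cost of Probing for Worst-Case Estimation of Time-Varying Parameters in an Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**: A single-output regression with $n\ge2$ time-varying parameters is studied, whose regressor consists of a constant entry and a bounded probe. The $r$-th derivative of the parameters is bounded by $L$, and the disturbance by $\delta$. The cost of a probe is the long-run $L_q$ mean of its $s$-th derivative, which covers actuator wear, control energy and slew rate. We ask for the least cost of guaranteeing the error $\varepsilon$, over all estimators and all deterministic probes, including delayed feedback ones. If $q<\infty$ or $s>r$, and $\varepsilon\ge C_rn^r\delta$, it is found up to a factor independent of $n,L,\delta,\varepsilon$, and is attained by short bursts with a Taylor-series estimator. If $q=\infty$ and $s\le r$, it is found with the exact constant as $\delta/\varepsilon\to0$. For fixed $n$ and small $\delta/\varepsilon$, the order of the least cost with $N\ge n-1$ spectral lines is also obtained. For $r=2$ the least wear is of order $n^{3/2}\delta\sqrt L\,\varepsilon^{-3/2}$, and a sum of harmonics needs on the order of $\sqrt{\varepsilon/\delta}$ lines to reach it.

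*Keywords*: time-varying parameters, identification, excitation, lower bounds, input design, spectral lines.

## 1. INTRODUCTION

Several drifting parameters can be tracked from one output only while the regressor keeps moving. If the plant does not supply this motion, a probing signal is added, and the actuators pay for it. Earlier work related to this trade-off falls into three groups.

The first group designs estimation laws for a given regressor. Zhu and Pagilla (2006) and Na et al. (2015) replace the parameters by local Taylor polynomials. Saoud et al. (2026) and Yuan and Zhou (2026) are recent contributions based on basis functions and on rate estimation. Glushchenko and Lastochkin (2021) combine the Taylor expansion with the I-DREM procedure, and aim at an error that tuning reduces to its limit. They also object to excitation by added harmonics on the grounds of energy and actuator wear. Their example uses a constant entry and one sinusoid. The results of this group are upper bounds for particular laws. They leave open what the limit is, how much wear it requires, and whether harmonics are indeed wasteful.

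The second group designs the input for constant parameters. There, a number of spectral lines depending only on the number of parameters suffices for convergence (Boyd and Sastry (1986)), and even for statistical optimality under a power constraint (Mehra (1974)). Minimizing the cost for a prescribed accuracy was proposed by Bombois et al. (2006). Worst-case input design was studied by Tse et al. (1993).

The third group gives limits that hold for all algorithms. Zames et al. (1994) proved uncertainty principles for slowly varying systems. Limits of Landau–Kolmogorov type are known for differentiators, see Seeber and Haimovich (2023). To our knowledge, the least wear, energy or slew rate needed to track smooth parameters has not been determined.

The aim of this paper is to determine these costs. The answer confirms the objection to harmonics and shows its range: a bounded number of spectral lines is order-optimal only for peak costs, or for costs on a derivative of order higher than $r$. In all other cases it loses a power of $\varepsilon/\delta$ against short bursts.

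Several ideas are borrowed. Reducing the error to indistinguishable trajectories is standard in worst-case identification. Lemma 2 is a form of the classical approximation of one smoothness class by another, see Korneichuk (1991). Lemma 1 follows the Gaussian method of Gluskin (1989). The exponent $3/2$ also appears in Nazarov's bound on the length of a curve whose convex hull contains a ball, see Ghomi and Wenk (2024).

Section 2 states the problem, Section 3 gives the results, and Section 4 contains an example. The proofs are in the appendices.

*1.1 Preliminaries*

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L_q$ norm. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $r,s,q$. We write $X\asymp Y$ if $cY\le X\le CY$. On an interval of length $w$, the standard interpolation inequality is

$$w^j\|f^{(j)}\|_\infty\le C\left(\|f\|_\infty+w^r\|f^{(r)}\|_\infty\right),\quad 0\le j\le r. \tag{1}$$

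**Definition 1.** *The Euler spline $\varphi_j$ is the $2\pi$-periodic zero-mean $j$-th primitive of $\operatorname{sign}\sin t$. The Favard constant is $K_j=\|\varphi_j\|_\infty$.*

One has $\varphi_j(t+\pi)=-\varphi_j(t)$, $\int_0^\pi|\varphi_{j-1}|=2K_j$, $K_1=\pi/2$ and $K_2=\pi^2/8$. Besides the Markov and Bernstein inequalities for polynomials, four published results are used.

**(F1)** Stein (1957). If $U$ is smooth and compactly supported on $\mathbb R$, and $1\le s<r$, then $\|U^{(r-s)}\|_1\le K_s(\|U\|_1/K_r)^{s/r}\|U^{(r)}\|_1^{1-s/r}$.

**(F2)** Jung (1901). A subset of $\mathbb R^{n-1}$ of diameter $2$ lies in a ball of radius $\rho_n=\sqrt{2-2/n}$. A regular simplex with edge $2$ lies in no smaller ball.

**(F3)** Royen (2014). The standard Gaussian measure of a finite intersection of closed convex origin-symmetric sets is at least the product of their measures.

**(F4)** Bourgain (1989). For $2<q<\infty$ and every integer $M\ge1$ there is $S\subset\{1,\dots,M\}$ with $|S|\ge M^{2/q}$ such that $\|\sum_{k\in S}c_ke^{ikv}\|_{L_q[0,2\pi]}\le C_q(\sum|c_k|^2)^{1/2}$ for all coefficients $c_k$.

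## 2. PROBLEM STATEMENT

Fix integers $r,s\ge1$ and $n\ge2$, and put $D=n-1$. For $t\ge0$ consider

$$y=\Theta^T\omega+d=\Theta_0+\theta^T\xi+d,\qquad \omega=\begin{bmatrix}1\\ \xi\end{bmatrix},\quad \Theta=\begin{bmatrix}\Theta_0\\ \theta\end{bmatrix}, \tag{2}$$

where $y(t)\in\mathbb R$ is measured and $\xi(t)\in\mathbb R^D$ is the probe. Let $L,\delta>0$.

***Assumption 1.*** *$\|\xi\|\le1$, and $\xi^{(s-1)}$ is locally absolutely continuous.*

***Assumption 2.*** *$\Theta^{(r-1)}$ is locally absolutely continuous, and $\|\Theta^{(r)}\|\le L$.*

***Assumption 3.*** *$d$ is measurable, and $|d(t)|\le\delta$ for all $t$.*

The Taylor orders $0$ and $1$ of Glushchenko and Lastochkin (2021) correspond to $r=1$ and $r=2$. The cost of a probe is

$$J_{s,q}=\limsup_{t\to\infty}\Big(\frac1t\int_0^t\|\xi^{(s)}\|^q\Big)^{1/q}\quad(1\le q<\infty),\qquad J_{s,\infty}=\|\xi^{(s)}\|_\infty. \tag{3}$$

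Thus $J_{1,1}$ is the travel per unit time, or wear, and $J_{1,\infty}$ is the slew rate. If $\xi$ is driven through $s$ integrators, $J_{s,2}^2$ is the mean control power.

**Definition 2.** *A scheme consists of a probing rule and an estimator. The rule assigns to every output signal a probe satisfying Assumption 1. For some $\Delta>0$, the probe on $[0,t+\Delta]$ depends only on the output on $[0,t)$. The estimate $\hat\Theta(t)$ is any function of the output on $[0,t]$. The cost of the scheme is the supremum of (3) over its probes. The scheme has accuracy $\varepsilon$ if*

$$\limsup_{t\to\infty}\|\hat\Theta(t)-\Theta(t)\|\le\varepsilon$$

*for all $\Theta,d$ satisfying Assumptions 2 and 3.*

The delay $\Delta$ may be arbitrarily small. It makes the closed-loop output exist and be unique.

There are two goals. **Goal 1** is to find the infimum $V^*$ of the costs of schemes with accuracy $\varepsilon$. **Goal 2** is to find the same infimum $V_N^*$ over fixed probes with at most $N$ spectral lines,

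$$\xi(t)=a_0+\sum_{k=1}^N(a_k\cos\lambda_kt+b_k\sin\lambda_kt),\qquad a_k,b_k\in\mathbb R^D.$$

The answers involve two time scales and one cost scale:

$$h=(\delta/L)^{1/r},\qquad \tau=(\varepsilon/L)^{1/r},\qquad V_0=\frac{\delta^{1-s/r}L^{s/r}}{\varepsilon}=h^{-s}(h/\tau)^r. \tag{4}$$

## 3. MAIN RESULT

*3.1 Taylor-series estimation with burst excitation*

The offset $\Theta_0$ can be predicted to within the disturbance level over a time of order $h$. The gains $\theta$ need to be measured again only after a time of order $\tau$. This suggests short, widely spaced bursts.

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$, that is orthogonal to all polynomials of degree at most $2r-2$. A scaled $(2r-1)$-th derivative of a bump function will do. For $0<a\le1$ and $0<\ell\le T/(rD)$, put

$$\xi_j(t)=a\sum_{k\ge0}\psi\Big(\frac{t-kT/r}{\ell}-j+1\Big),\qquad j=1,\dots,D. \tag{5}$$

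Let $t_i=iT$, let $\zeta(t)$ be the column of the powers $0,\dots,r-1$ of $(t-t_i)/T$, and put $\Lambda=I_n\otimes\zeta^T$ and $\overline\omega=\Lambda^T\omega$. For $t\in[t_{i+1},t_{i+2})$ define

$$\hat\Theta(t)=\Lambda(t)\,\omega_f^{-1}y_f,\qquad \omega_f=\int_{t_i}^{t_{i+1}}\overline\omega\,\overline\omega^T,\qquad y_f=\int_{t_i}^{t_{i+1}}\overline\omega\,y. \tag{6}$$

This is the algebraic solution of the I-DREM regression with resetting and without forgetting, with all Taylor coefficients retained.

**Proposition 1.** *For the probe (5), $\omega_f$ is invertible and $J_{s,q}\le Ca\ell^{-s}(n\ell/T)^{1/q}$. Under Assumptions 2 and 3, for all $t\ge T$,*

$$\|\hat\Theta(t)-\Theta(t)\|\le C_0\Big(LT^r+\sqrt n\,\frac{\delta+L\ell^r}{a}\Big), \tag{7}$$

*where $C_0$ depends only on $r$.*

The proof is in Appendix A.

*3.2 The least cost*

The first theorem shows that (5), (6) can be improved by at most a constant factor, in every dimension.

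**Theorem 1.** *There is $C_r$, depending only on $r$, such that the following holds under Assumptions 1–3 whenever $\varepsilon\ge C_rn^r\delta$.*

(a) *If $s\le r$ and $1\le q<\infty$, then*

$$V^*\asymp n^{1/2+1/q}\,V_0\,(\delta/\varepsilon)^{1/(rq)}. \tag{8}$$

(b) *If $s>r$ and $1\le q\le\infty$, then*

$$V^*\asymp n^{s-r+1/2}(L/\varepsilon)^{s/r}. \tag{9}$$

*The implied constants depend only on $r,s,q$. Both orders are attained by (5), (6).*

The proof is in Appendix B. In the remaining case the constant can be found exactly. Put

$$\kappa_{r,s}=\inf_{x>0}\frac{x^s+K_rx^{s-r}}{K_s}=\begin{cases}\dfrac{r}{(r-s)K_s}\Big(\dfrac{(r-s)K_r}{s}\Big)^{s/r},&s<r,\\[2mm] 1,&s=r.\end{cases} \tag{10}$$

**Theorem 2.** *Let Assumptions 1–3 hold, $q=\infty$ and $s\le r$. For all $L,\delta,\varepsilon>0$,*

$$V^*\ge\sqrt{2-2/n}\;\kappa_{r,s}V_0. \tag{11}$$

*For fixed $n,r,s$, the ratio of the two sides tends to $1$ as $\delta/\varepsilon\to0$.*

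The proof is in Appendix C. The asymptotically optimal probes are packets of Euler splines, which are triangular waves when $s=1$.

**Remark 1.** *For $s=r$, the proof of (11) uses $d=0$. So, if $\|\xi^{(r)}\|\le V$, no tuning of any estimation law guarantees an error below $\sqrt{2-2/n}\,L/V$ under Assumption 2, even without disturbance.*

**Remark 2.** *The trajectories that give the lower bounds of Theorem 1 satisfy $\|\Theta^{(j)}\|\le C\varepsilon^{1-j/r}L^{j/r}$. For small $\varepsilon$, that theorem therefore remains true if fixed bounds on $\Theta,\dots,\Theta^{(r-1)}$ are added to Assumption 2.*

The exponents of $L,\delta,\varepsilon$ do not depend on the affine form of (2).

**Corollary 1.** *Allow any regressor $\omega(t)\in\mathbb R^n$ with $1\le\|\omega\|\le2$, and apply (3) to $\omega$. For fixed $n$ and sufficiently small $\delta/\varepsilon$, the least cost has the order (8), (9) or $V_0$ in the respective cases, with constants that may depend on $n$.*

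The proof is at the end of Appendix B.

*3.3 The number of spectral lines*

**Theorem 3.** *Let Assumptions 1–3 hold, $1\le q\le\infty$, $N\ge n-1$ and $\varepsilon\ge C_{n,r}\delta$, where $C_{n,r}$ is sufficiently large. If $s>r$, then $V_N^*\asymp V^*$. If $s\le r$, then*

$$V_N^*\asymp V_0\max\big\{(\delta/\varepsilon)^{1/(rq)},\;N^{-1/\min(q,2)}\big\}. \tag{12}$$

*The implied constants depend only on $n,r,s,q$.*

The proof is in Appendix D. For $s\le r$ and $q<\infty$, it follows that a number of lines of order $(\varepsilon/\delta)^{\min(1,2/q)/r}$ is necessary and sufficient to come within a constant factor of $V^*$.

Table 1 collects the answers to both **Goals** for a bounded second derivative.

Table 1. The case $r=2$, for small $\delta/\varepsilon$.

| Cost | $V^*$ | Lines needed, $n$ fixed |
|---|---|---|
| wear $J_{1,1}$ | $\asymp n^{3/2}\delta L^{1/2}\varepsilon^{-3/2}$ | $\asymp\sqrt{\varepsilon/\delta}$ |
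| r.m.s. rate $J_{1,2}$ | $\asymp n\,\delta^{3/4}L^{1/2}\varepsilon^{-5/4}$ | $\asymp\sqrt{\varepsilon/\delta}$ |
| slew rate $J_{1,\infty}$ | $\sim2\sqrt{(1-1/n)\delta L}/\varepsilon$ | bounded |
| r.m.s. acceleration $J_{2,2}$ | $\asymp n\,\delta^{1/4}L\varepsilon^{-5/4}$ | $\asymp\sqrt{\varepsilon/\delta}$ |
| peak acceleration $J_{2,\infty}$ | $\sim\sqrt{2-2/n}\,L/\varepsilon$ | bounded |

## 4. NUMERICAL EXAMPLE

Let $n=r=2$, $L=1$, $\delta=10^{-5}$ and $\varepsilon=0.1$. The figures below are worst-case bounds computed in closed form.

By (11), every scheme with this accuracy has slew rate at least $\sqrt{2\delta L}/\varepsilon>0.0447$. The wear of a sinusoid is $2/\pi$ times its slew rate. Every sinusoidal probe therefore has wear above $0.028$, whatever its amplitude, frequency and estimator.

Now let the probe switch between $0$ and $a=5\cdot10^{-4}$ every $T=1/8$, along monotone edges of duration $\ell$. Let an edge end at $t_k$. Extrapolate $y$ linearly from $t_k-T/2$ and $t_k-\ell$ to $t_k$, and subtract the result from $y(t_k)$. This gives $\pm a\theta(t_k)$ to within $2\delta+O(\ell)$. Until the next edge ends, extrapolate linearly from the values obtained at $t_k$ and $t_k-3T$. The error in $\theta$ is at most

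$$\frac53\cdot\frac{2\delta}{a}+2LT^2+O(\ell)<0.098+O(\ell).$$

For small $\ell$, the estimate $\hat\Theta_0=y-\hat\theta\xi$ has error below $10^{-4}$, so the scheme has accuracy $0.1$. Its wear is $a/T=0.004$, less than one seventh of that of any sinusoid.

## 5. CONCLUSION

The least cost of guaranteed tracking in the regression (2) has been found for small $\delta/\varepsilon$. For peak costs with $s\le r$, the constant is asymptotically exact. For the other costs the order is sharp, including its dependence on the dimension. In those cases the Taylor-series estimator is already order-optimal once the probe is chosen well, whereas a fixed number of harmonics can lose an unbounded factor.

The exact constants in Theorem 1 and the dependence on $n$ for $\varepsilon<C_rn^r\delta$ remain open. Random probes with probabilistic guarantees are not covered.

## Appendix A. Proof of Proposition 1

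The bursts are disjoint and occupy a fraction at most $rD\ell/T$ of the time. This gives Assumption 1 and the bound on $J_{s,q}$.

Split $\omega_f$ into $r\times r$ blocks indexed by $0,\dots,D$. It is block diagonal, because different channels have disjoint supports and $\int\xi_j\zeta\zeta^T=0$ by the moment conditions. Block $0$ is at least $cTI_r$. Block $j\ge1$ equals

$$a^2\ell\int_0^1\psi^2(v)\sum_{k=0}^{r-1}(\zeta\zeta^T)\big(t_i+kT/r+(j-1+v)\ell\big)\,dv\ \ge\ ca^2\ell I_r.$$

The inequality holds because, for each $v$, the $r$ vectors $\zeta$ form a Vandermonde matrix with bounded entries and a fixed nonzero determinant.

Let $P$ be the Taylor polynomial of $\Theta$ of degree $r-1$ at $t_i$, and put $R=\Theta-P$. Let $R_j^*$ be the maximum of $|R_j|$ on $[t_i,t_{i+2}]$. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$\sum_j(R_j^*)^2\le CT^{2r-1}\int_{t_i}^{t_{i+2}}\|\Theta^{(r)}\|^2\le CL^2T^{2r}. \tag{A1}$$

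The estimator reproduces $P$, so

$$\hat\Theta-P=\Lambda\omega_f^{-1}\int_{t_i}^{t_{i+1}}\overline\omega\,(R^T\omega+d).$$

Component $0$ is at most $C(LT^r+\delta)$ in absolute value.

For $j\ge1$, block $j$ of the integral is $\int\zeta\xi_j(R_0+R_j\xi_j+d)$. On each burst we may subtract from $R_0$ its local Taylor polynomial of degree $r-1$, since the product of that polynomial with $\zeta$ has degree at most $2r-2$. The remainder is at most $L\ell^r$. Hence

$$|\hat\Theta_j-P_j|\le C\big(R_j^*+(\delta+L\ell^r)/a\big).$$

Summing the squares and using (A1) proves (7). ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

*Upper bounds.* Choose $c_1$ with $C_0c_1^r\le1/2$. Then choose $c_2\le\min(1,c_1/r)$ with $4C_0c_2^r\le1$, and put $C_r=c_2^{-r}$. The hypothesis becomes $h\le c_2\tau/n$. Take

$$T=c_1\tau,\qquad \ell=\begin{cases}h,&s\le r,\\ c_2\tau/n,&s>r,\end{cases}\qquad a=4C_0\sqrt n\,(\ell/\tau)^r.$$

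Then $a\le1$, $\ell\le T/(rD)$ and $\delta\le L\ell^r$, so the right side of (7) is at most $\varepsilon$. The cost is at most $C\sqrt n\,(\ell/\tau)^r\ell^{-s}(n\ell/\tau)^{1/q}$, which has the order (8) or (9).

*Lower bounds.* We first find a direction in which a cheap probe is weak throughout a window.

**Lemma 1.** *Let $1\le q<\infty$ and $\mu>0$. Let $f$ be an integrable $\mathbb R^D$-valued function on finitely many intervals $I_j$, with masses $\mu_j=\int_{I_j}\|f\|\le\mu$ satisfying $\sum(\mu_j/\mu)^q\le D$. Let at most $D/(2s)$ of the intervals be marked. Then there is a unit vector $u$ such that $u^Tf$ is orthogonal to the polynomials of degree below $s$ on each marked interval, and*

$$\int_{I_j}|u^Tf|\le\beta:=C\mu/\sqrt D\quad\text{for all }j.$$

*Proof.* The orthogonality conditions define a subspace of dimension $k\ge D/2$. Let $Z$ be a standard Gaussian vector in it, and let $\gamma$ be the $L_q$ norm of a standard normal variable. By Minkowski's inequality, the seminorm $p_j(Z)=\int_{I_j}|Z^Tf|$ has $L_q$ norm at most $\gamma\mu_j$. Therefore

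$$\Pr\{p_j(Z)>2\gamma\mu\}\le\tfrac12(\mu_j/\mu)^q.$$

Apply (F3), and use $1-x\ge e^{-2x}$ for $0\le x\le1/2$. All the inequalities $p_j(Z)\le2\gamma\mu$ then hold together with probability at least $e^{-D}\ge e^{-2k}$.

The Chernoff bound gives $\Pr\{\|Z\|\le e^{-3}\sqrt k\}\le e^{-5k/2}$, which is smaller. So some $Z$ satisfies all the inequalities and has $\|Z\|>e^{-3}\sqrt k$. Take $u=Z/\|Z\|$. ∎

Consider a scheme of cost at most $V$, where $V$ is a small constant times the right side of (8) or (9). In case (b) we may take $q=1$, since $J_{s,1}\le J_{s,q}$. Let $\xi$ be the probe assigned to the output $y\equiv0$, and put $f=\xi^{(s)}$.

Divide time into windows of length $w\in[A\tau,(A+1)\tau]$, where $w$ is a multiple of $h$ and $A\ge4$ is fixed in Step 1. Infinitely many windows $W$ satisfy

$$\int_W\|f\|^q\le2V^qw. \tag{B1}$$

We claim that each of them admits a unit vector $u$ and a function $g$ such that, on the middle half $W'$ of $W$,

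$$|u^T\xi-g|\le\frac{\delta}{2\varepsilon},\qquad |g^{(r)}|\le C_1w^{-r}. \tag{B2}$$

Here $C_1\ge1$ depends only on $r,s$, and in particular not on $A$.

*Step 1. The claim implies the lower bounds.* Let $b$ be a smooth bump supported in $W'$ and equal to $1$ at its centre, with $0\le b\le1$ and $|b^{(j)}|\le Cw^{-j}$ for $j\le r$. On the windows satisfying (B1), put

$$e=2\varepsilon b\begin{bmatrix}-g\\ u\end{bmatrix},$$

and put $e=0$ elsewhere. Since $|g|\le2$, (1) and Leibniz's rule give $\|e^{(j)}\|\le C_2\varepsilon w^{-j}$ for $j\le r$. Fix $A$ with $A^r\ge C_2$. Then $e$ satisfies Assumption 2, and $|\omega^Te|\le\delta$ by (B2).

Both pairs $(\Theta,d)=\pm(e,-\omega^Te)$ produce the zero output, and hence the same estimates. At infinitely many window centres, $\|e\|\ge2\varepsilon$. For one of the two signs the upper limit of the error is therefore at least $2\varepsilon$, so the scheme does not have accuracy $\varepsilon$.

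*Step 2. The claim for $s\le r$.* Cut $W$ into cells of length $h$, with masses $m_k$. Define $\mu^q=8sV^qwh^{q-1}/D$. Hölder's inequality and (B1) give

$$\sum(m_k/\mu)^q\le D/(4s).$$

Split each cell with $m_k>\mu$ into $\lceil m_k/\mu\rceil\le2(m_k/\mu)^q$ intervals of mass at most $\mu$, and mark them. There are at most $D/(2s)$ marked intervals, and splitting does not increase the sum of the $q$-th powers. Lemma 1 gives $u$ and $\beta$ with

$$\sigma:=h^{s-1}\beta\le CVh^sD^{-1/2}\big(\tau/(Dh)\big)^{1/q}. \tag{B3}$$

Let $z$ be the $s$-fold primitive, from the left end of $W$, of the part of $u^Tf$ on the marked intervals. By orthogonality, $z$ and its first $s-1$ derivatives vanish at the ends of these intervals and outside them. Thus $|z|\le\sigma$. The function $x=u^T\xi-z$ satisfies $\int|x^{(s)}|\le\beta$ on every cell.

Fix a smooth kernel supported in $[-1,1]$ whose convolution reproduces the polynomials of degree below $s$. Let $g$ be the convolution of $x$ with this kernel at scale $h$. Comparing $x$ with its Taylor polynomial on $[t-h,t+h]$ gives $|x-g|\le C\sigma$ on $W'$. Placing $s$ derivatives on $x$ and $r-s$ on the kernel gives $|g^{(r)}|\le C\sigma h^{-r}$.

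By (B3), $\sigma$ is an arbitrarily small multiple of $(h/\tau)^r=\delta/\varepsilon$ when the constant in $V$ is small enough. This proves (B2).

*Step 3. The claim for $s>r$.* Put $M=\max(1,\lfloor D/(4s)\rfloor)\asymp n$ and $\mu=2Vw/M$. If $D\ge4s$, cut $W$ into at most $2M$ intervals of length at most $w/M$ and mass at most $\mu$, and mark them all. Otherwise leave $W$ as one unmarked interval. Apply Lemma 1.

Write $g=u^T\xi=P+z$, where $P$ is the Taylor polynomial of degree $s-1$ at the left end of $W$. The function $z$ and its first $s-1$ derivatives vanish at the left end of every interval. Hence

$$|z^{(j)}|\le(w/M)^{s-1-j}\beta\le CV(w/M)^{s-j}D^{-1/2},\qquad j<s.$$

When the constant in $V$ is small enough, $|z^{(r)}|\le w^{-r}$ and $|z|\le1$. Then $|P|\le2$ on $W$, and Markov's inequality gives $|P^{(r)}|\le Cw^{-r}$ with $C$ independent of $A$. This proves (B2) and Theorem 1. ∎

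*Proof of Corollary 1.* The regressors in (2) belong to the enlarged class, so Theorems 1 and 2 give the upper bounds.

For the lower bounds, apply Steps 2 and 3 to the vector $\omega$ itself, with no projection and no marked intervals. If $s\le r$, every cell has mass at most $CVh(\tau/h)^{1/q}$, also for $q=\infty$, and $g$ is the convolution of $\omega$ with the kernel. If $s>r$, take $M=1$ and $g=\omega$. When $V$ is a small multiple of the asserted order, this yields

$$\|\omega-g\|\le\frac{\delta}{12\varepsilon},\qquad \tfrac12\le\|g\|\le3,\qquad \|g^{(r)}\|\le C_1w^{-r}\quad\text{on }W'.$$

Choose a skew-symmetric matrix $S$ of norm $1$ with $\|Sg\|=\|g\|$ at the centre of $W'$, and put $e=4\varepsilon bSg$. Then $|\omega^Te|=4\varepsilon b\,|(\omega-g)^TSg|\le\delta$, and $\|e\|\ge2\varepsilon$ at the centre. The argument of Step 1 applies. ∎

## Appendix C. Proof of Theorem 2

By (4) and (10),

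$$B:=\kappa_{r,s}V_0\varepsilon=\inf_{\lambda>0}\frac{\delta+LK_r\lambda^{-r}}{K_s\lambda^{-s}}. \tag{C1}$$

**Lemma 2.** *If $|f^{(s)}|\le B$ on $[0,\infty)$, then there is $g$ with $|g^{(r)}|\le L$ and $|f-g|\le\delta$.*

*Proof.* If $s=r$, then $B=L$ and we take $g=f$. Let $s<r$. By the Hahn–Banach theorem, the distance in $C[0,R]$ from $f$ to the set of admissible $g$ is

$$\sup_{\|\mu\|\le1}\Big(\int f\,d\mu-\sup_g\int g\,d\mu\Big),$$

where $\mu$ runs over signed measures and $\|\mu\|$ is the total variation. Only measures that annihilate the polynomials of degree below $r$ contribute.

The $r$-fold primitive $U$ of such a nonzero measure is supported in $[0,R]$. Integration by parts bounds the expression in brackets by $B\|U^{(r-s)}\|_1-L\|U\|_1$. Define $\lambda$ by $\|U\|_1=K_r\lambda^{-r}$. Applying (F1) to mollifications of $U$ gives $\|U^{(r-s)}\|_1\le K_s\lambda^{-s}$. By (C1), the distance is at most $\delta$.

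Take approximants with error at most $\delta+1/R$, and let $R\to\infty$. By (1) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to the required $g$. ∎

*Lower bound.* Let a scheme have cost at most $V$, where $V>0$. Let $\theta_1,\dots,\theta_n\in\mathbb R^D$ be the vertices of a regular simplex with edge $2B/V$. Define an output, with zero initial conditions, by

$$y^{(s)}=\tfrac12\Big(\max_i\theta_i^T\xi^{(s)}+\min_i\theta_i^T\xi^{(s)}\Big).$$

This equation and the probing rule determine $y$ and $\xi$ in successive steps of length $\Delta$.

For each $i$, the function $f_i=y-\theta_i^T\xi$ satisfies $|f_i^{(s)}|\le B$. Let $g_i$ be given by Lemma 2. The admissible choice $\Theta_0=g_i$, $\theta\equiv\theta_i$, $d=f_i-g_i$ produces the output $y$.

The estimates are thus the same for all $i$. By (F2), at each instant some vertex is at distance at least $\rho_nB/V$ from $\hat\theta$. One vertex has this property at arbitrarily late instants. Accuracy $\varepsilon$ therefore requires $\varepsilon\ge\rho_nB/V$, which is (11).

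*Upper bound.* For a fixed probe, call $e=[e_0,\ \bar e^T]^T$ *hidden up to $t$* if it satisfies Assumption 2 and $|\omega^Te|\le\delta$ on $[0,t]$. Half the difference of any two trajectories consistent with the data is hidden.

Fix $\nu\in(0,1/2)$. Choose $\lambda=x/h$, with $x$ depending only on $\nu,r,s$, at which the ratio in (C1) is at most $(1+\nu)B$. Put $H=\pi/\lambda$.

*Step 1. A filter.* Let $w_k^m=2^{-m}\binom mk$, and define

$$\mathcal Af=\sum_{k=0}^m(-1)^kw_k^mf(t_0+kH).$$

We show that for large $m=m(\nu,r)$,

$$|\mathcal Af|\le(1+\nu)K_r\lambda^{-r}\|f^{(r)}\|_\infty. \tag{C2}$$

Let $\mathcal B$ be the $r$-fold convolution of the indicator of $[0,1]$. The integral formula for an $r$-th difference gives

$$\mathcal Af=(-H/2)^r\int S_m(v)f^{(r)}(t_0+Hv)\,dv,\qquad S_m(v)=\sum_k(-1)^kw_k^{m-r}\mathcal B(v-k).$$

The function $S(v)=\sum_{k\in\mathbb Z}(-1)^k\mathcal B(v-k)$ satisfies $S(v+1)=-S(v)$, and $S^{(r-1)}=2^{r-1}$ on $(0,1)$. Hence $S(v)=(2/\pi)^{r-1}\varphi_{r-1}(\pi v)$, and $\int_0^1|S|=(2/\pi)^rK_r$.

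On $[k,k+1]$, replace $S_m$ by $w_k^{m-r}S$. The binomial weights are unimodal, so the total $L_1$ error is at most

$$r^2\sum_k|w_{k+1}^{m-r}-w_k^{m-r}|=2r^2\max_kw_k^{m-r},$$

which tends to zero. Thus $\|S_m\|_1\to(2/\pi)^rK_r$, and (C2) follows.

*Step 2. The probe.* Take a smooth compactly supported cutoff $0\le\chi\le1$ that equals $1$ at $m+1$ consecutive extrema of $\varphi_s$. Let it vary so slowly that $\phi=\chi\varphi_s$ satisfies $|\phi^{(s)}|\le1+\nu$. Choose finitely many unit vectors $u_j$ with $\max_j|u_j^Tv|\ge(1-\nu)\|v\|$ for all $v\in\mathbb R^D$. Put

$$V=\frac{(1+\nu)^3}{1-\nu}\cdot\frac{\rho_nB}{\varepsilon}.$$

Let the probe run cyclically through the packets $V\lambda^{-s}\phi(\lambda t)u_j$, placed one after another. Its cost is at most $(1+\nu)V$.

From now on, constants may depend on $n$ and $\nu$. A cycle lasts at most $Ch$. The amplitude is $a=VK_s\lambda^{-s}\le C\delta/\varepsilon$, so Assumption 1 holds for small $\delta/\varepsilon$.

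*Step 3. The error.* Let $e$ be hidden up to $t\ge\tau$. At the $m+1$ chosen extrema of a completed packet, $\xi$ alternates between $au_j$ and $-au_j$. Apply $\mathcal A$ to $\omega^Te$ at these points. By (C2), a convex combination of values of $u_j^T\bar e$ in this packet has absolute value at most

$$\frac{\delta+(1+\nu)LK_r\lambda^{-r}}{a}\le\frac{(1+\nu)^2B}{V}=:\eta.$$

Let $E$ be the maximum of $\|\bar e\|$ on $[t-\tau,t]$. By (1), $\|\dot{\bar e}\|\le C(E+\varepsilon)/\tau$ there. For small $h/\tau$, every point of this interval is within $Ch$ of a complete cycle contained in it. Therefore

$$(1-\nu)E\le\eta+C(E+\varepsilon)h/\tau.$$

As $\delta/\varepsilon\to0$, this gives $\rho_nE\le\varepsilon/(1+\nu)+o(\varepsilon)$. Also $|e_0(t)|\le\delta+aE=o(\varepsilon)$. Both bounds are uniform in $t$ and $e$.

By (F2), the values $\theta(t)$ consistent with the data lie in a ball of radius $\varepsilon/(1+\nu)+o(\varepsilon)$. Take its centre as $\hat\theta(t)$, and any consistent value as $\hat\Theta_0(t)$. The scheme has accuracy $\varepsilon$ for small $\delta/\varepsilon$. Letting $\nu\to0$ completes the proof. ∎

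## Appendix D. Proof of Theorem 3

In this appendix the constants may depend on $n$.

*Lower bounds.* Clearly $V_N^*\ge V^*$. By Theorems 1 and 2, this settles the case $s>r$ and gives the first term of (12).

The function $\xi^{(s)}$ is a sum of at most $2N$ complex exponentials. Parseval's identity and the Cauchy–Schwarz inequality give $J_{s,\infty}\le\sqrt{2N}J_{s,2}$. For $q\ge2$ we have $J_{s,2}\le J_{s,q}$, and for $q<2$ we have $J_{s,2}^2\le J_{s,\infty}^{2-q}J_{s,q}^q$. In both cases

$$J_{s,\infty}\le(2N)^{1/\min(q,2)}J_{s,q}.$$

Now (11) gives the second term of (12).

*Upper bounds.* Let $G(v)=\sum_{k=0}^Mc_ke^{ikv}$ have at most $Q$ nonzero coefficients, where $M\ge1$, $c_k\ge0$ and $\sum c_k=1$. For an integer $A\ge1$ and $0<a\le D^{-1/2}$, put

$$\lambda=2\pi AM/T,\qquad \xi_j(t)=a\operatorname{Re}\big(G(2\pi t/T)e^{ij\lambda t}\big),\quad j=1,\dots,D.$$

This probe satisfies Assumption 1 and has at most $DQ$ lines. It is $T$-periodic with frequencies at most $n\lambda$. Bernstein's inequality in $L_q$ gives

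$$J_{s,q}\le Ca\lambda^s\|G\|_{L_q[0,2\pi]}. \tag{D1}$$

For integer $k$ and $v\in[0,1]$, we have $|\xi_j(kT+v/\lambda)-a\cos jv|\le a/A$.

The functions $1,v,\dots,v^{r-1},\cos v,\dots,\cos Dv$ are linearly independent on $[0,1]$. Choose continuous functions $\psi_j$ with $\int_0^1\psi_j(v)\cos jv\,dv=1$, each orthogonal to all the other functions in this list.

Let $e$ be hidden up to $t\ge(r+1)T$, in the sense of Appendix C. Let $E$ be the maximum of $\|\bar e\|$ on $[t-(r+1)T,t]$. This interval contains $r$ consecutive intervals $[kT,kT+1/\lambda]$. On each of them $\bar e$ varies by at most $C(E+LT^r)/A$, by (1). Integrating $(\omega^Te)(kT+v/\lambda)$ against each $\psi_j$ gives

$$\|\bar e(kT)\|\le C\frac{\delta+L\lambda^{-r}}{a}+C\frac{E+LT^r}{A}.$$

Lagrange interpolation at these $r$ points gives $E\le C(\max_k\|\bar e(kT)\|+LT^r)$. Fix $A=A(n,r)$ large enough to absorb the term containing $E/A$. Since $|e_0(t)|\le\delta+E$, any estimate consistent with the data has error at most

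$$C\big((\delta+L\lambda^{-r})/a+LT^r\big). \tag{D2}$$

If $s>r$, take $G=1$, $M=Q=1$, $a=D^{-1/2}$ and $T=c\tau$. For small $c$ and small $\delta/\varepsilon$, (D2) is at most $\varepsilon$. By (D1) the cost is at most $C\tau^{-s}$, as required.

If $s\le r$, take $T=c\tau$, $M=\lfloor T/h\rfloor$ and $a=C'\delta/\varepsilon$. For small $\delta/\varepsilon$ we have $M\ge1$, $a\le D^{-1/2}$ and $1/h\le\lambda\le C/h$. So (D2) is at most $\varepsilon$ when $c$ is small and $C'$ is large. By (D1), the cost is at most $CV_0\|G\|_q$. Put

$$Q=\min\big\{\lfloor N/D\rfloor,\ \lfloor M^{\min(1,2/q)}\rfloor\big\},$$

and choose $G$ as follows.

- If $q\le2$, take $G=(k^{-1}\sum_{l=0}^{k-1}e^{ilv})^2$ with $k=\lceil Q/2\rceil$. Then $|G|\le1$ and the mean of $|G|$ is $1/k$.
- If $2<q<\infty$, put equal weights on $Q$ elements of the set in (F4).
- If $q=\infty$, then $Q=1$, and we take $G=1$.

In all three cases

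$$\|G\|_q\le CQ^{-1/\min(q,2)}\le C\max\{N^{-1/\min(q,2)},M^{-1/q}\}.$$

Since $M\asymp(\varepsilon/\delta)^{1/r}$, this proves (12). ∎
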